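\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Semi-supervised learning can beat both of its baselines:\\
Minimax rates for Gaussian mixtures with unknown covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two symmetric Gaussians with known covariance, semi-supervised learning (SSL) has the same minimax rate as the better of supervised learning (SL) and clustering followed by labeling (UL+). Is this a general limitation of SSL? We show that it disappears when the covariances are unknown. Consider $k$ Gaussian classes in $\R^d$ with arbitrary means and covariances, each receiving at least about $d$ labels. We give a polynomial-time algorithm whose excess risk, from $n_l$ labeled and $n_u$ unlabeled samples, is at most
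\[
\sqrt{d/n_l}+(d^2/n_u)^{1/4}
\]
times a polynomial in $k$ and $\log n_l$. It needs no separation and no bound on condition numbers. The better of this rate and the SL rate $d/\sqrt{n_l}$ is minimax optimal up to logarithms on a polynomial range of sample sizes that widens with $k$. Unlabeled data thus reduces the label complexity from $d^2/\varepsilon^2$ to about $d/\varepsilon^2$, in regimes where it cannot determine the decision regions by itself. Already for two classes, SSL improves on SL and UL+ simultaneously, by a factor as large as $\sqrt d$ up to logarithms.
\end{abstract}

\section{Introduction}

Semi-supervised learning (SSL) rests on the hope that labeled and unlabeled data are worth more together than apart. Much of its theory establishes something weaker. The classical analyses of mixture models \cite{CC,RV} assume enough unlabeled data to find the decision regions, and use labels only to name them. We call such two-stage procedures UL+. At the other extreme, worst-case results \cite{BLP,Gop} describe problems on which SSL is no better than supervised learning (SL).

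\c{T}ifrea, Y\"uce, Sanyal and Yang \cite{TYSY} asked whether SSL can improve on the minimax rates of both baselines at once. For the mixture of $\N(\theta,I)$ and $\N(-\theta,I)$ they proved that it cannot: switching between SL and UL+ is rate optimal. They left open what happens for other distributions, in particular beyond linear models. This paper addresses the problem for general Gaussian classes.
\begin{center}
\emph{What is the minimax rate of SSL for Gaussian classes with unknown means and covariances,\\ and is it faster than the rates of both SL and UL+?}
\end{center}

Section~\ref{sec:setting} sets up the model and bounds the baselines from below. To reach excess risk $\varepsilon$ with a fixed even number $k$ of classes, SL needs order $d^2/\varepsilon^2$ labels, and UL+ needs at least order $d/\varepsilon^{4k}$ unlabeled samples. In Section~\ref{sec:rates} we show that about $d/\varepsilon^2$ labels and $d^2/\varepsilon^4$ unlabeled samples suffice together, and we give a matching lower bound.

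The gain arises because the two samples are good at different things. With order $d$ labels per class one can estimate the means, and the covariances in operator norm. Classification requires accuracy in Frobenius norm, where the error is $\sqrt d$ times larger. However, an error that is small in operator norm and large in Frobenius norm is spread over many directions, and such an error is visible in the fourth moments of the unlabeled data. Section~\ref{sec:alg} turns this into an algorithm that alternates between the two samples. All proofs are in the appendices.

\section{Problem setting and background}\label{sec:setting}

Throughout, $c,C>0$ are absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The notation $\tilde\Theta$ hides fixed powers of $\log n_l$.

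\subsection{Classification for $k$-GMM data}

\paragraph{Data distribution.}
Let $k\ge2$ and $p\in(0,1]$. The family $\mathcal P_p$ consists of the distributions on $\R^d\times\{1,\dots,k\}$ with
\[
P(Y=i)=\pi_i\in\{0\}\cup[p,1],\qquad X\mid Y=i\ \sim\ \N(\mu_i,\Sigma_i).
\]
The means and the positive definite covariances are unrestricted, and all parameters are unknown. The marginal of $X$ is a Gaussian mixture model (GMM), and the Bayes rule is quadratic. We observe a set $\mathcal D_l$ of $n_l$ independent copies of $(X,Y)$ and an independent set $\mathcal D_u$ of $n_u$ independent copies of $X$. We put $k_0=2\lfloor k/2\rfloor$.

\paragraph{Evaluation metrics.}
The excess risk of a classifier $f$ is
\[
\mathcal E(f,P)=P(f(X)\ne Y)-\inf_g P(g(X)\ne Y).
\]
Our upper bound also controls the total variation error $\TV(\hat P,P)$ of an estimate of the joint law. This is a stronger guarantee, since the Bayes rule of $\hat P$ has excess risk at most $2\TV(\hat P,P)$.

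\subsection{Rates of supervised and unsupervised learning}

\paragraph{1) SSL.}
The minimax risk is $R_{\rm SSL}=\inf_{\hat f}\sup_{P\in\mathcal P_p}\E\,\mathcal E(\hat f,P)$, where $\hat f$ may depend on both samples.

\paragraph{2) SL.}
The risk $R_{\rm SL}$ is defined in the same way, with $\hat f$ depending only on $\mathcal D_l$.

\paragraph{3) UL+.}
We give this baseline extra power. From $\mathcal D_u$ it produces a list of at most $e^{c_0d}$ classifiers, where $c_0>0$ is a small absolute constant. An oracle that knows $P$ then picks the best one. The resulting minimax risk is $R_{\rm UL+}$. When $k\log k\le c_0d$, this covers every method that forms $k$ regions from $\mathcal D_u$ and labels them using $\mathcal D_l$.

\paragraph{4) Switching.}
The risk $R_{\rm sw}$ is the minimax risk when the oracle picks the best among a UL+ list and the output of an SL algorithm.

\begin{proposition}[Limits of the baselines]\label{prop:base}
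Let $d\ge d_0$, an absolute constant, and let $p\le e^{-4k}$. Then
\begin{align*}
c\min\Big\{1,\frac d{\sqrt{n_l}}\Big\}\le R_{\rm SL}&\le \frac{C\sqrt k\,d}{\sqrt{n_l}},\\
R_{\rm UL+}&\ge \frac c{k^{3/2}}\min\Big\{1,\ \Big(\frac{d^2}{n_u}\Big)^{1/4}+\Big(\frac d{n_u}\Big)^{1/(4k_0)}\Big\},\\
R_{\rm sw}&\ge \frac c{k^{3/2}}\min\Big\{1,\ \frac d{\sqrt{n_l}},\ \Big(\frac d{n_u}\Big)^{1/(4k_0-8)}\Big\}\qquad(k\ge4).
\end{align*}
\end{proposition}

The proof is in Appendix~\ref{app:lower}.

\subsection{Earlier error bounds for SSL}

\paragraph{Upper bounds.}
The guarantees in \cite{CC,RV,Dan} apply when the mixture can first be decomposed without labels. Lelarge and Miolane \cite{LM} compute the limiting Bayes risk for two spherical Gaussians when both sample sizes are proportional to $d$. For sparse means, Azar and Nadler \cite{AN} find a regime in which SSL succeeds in polynomial time, while polynomial-time methods using only one sample fail under the low-degree conjecture. That advantage is computational. The one proved here is unconditional and holds against baselines with unlimited computation.

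\paragraph{Lower bounds.}
The impossibility results in \cite{BLP,Gop} use families in which the marginal says little about the labels. For $\N(\pm\theta,I)$ with $|\theta|=s$, the minimax excess risk found in \cite{TYSY} is $e^{-s^2/2}\min\{s,\,d/(sn_l+s^3n_u)\}$, up to logarithms and under conditions on the sample sizes. In that model both samples measure the same vector. Their information adds, and a sum of two terms is within a factor two of the larger one.

\section{Minimax rates for SSL}\label{sec:rates}

\subsection{Minimax rate}

Our only assumption for the upper bound is that each class is expected to receive enough labels for a constant-factor estimate of its covariance. For a large absolute constant $C_0$, we require
\begin{equation}\label{eq:A}
n_l\,p\ \ge\ C_0\,(d+\log n_l).
\end{equation}

\begin{theorem}[SSL rate for general Gaussian classes]\label{thm:main}\leavevmode
\begin{enumerate}
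\item[(a)] Assume \eqref{eq:A}. For every $P\in\mathcal P_p$, the algorithm of Section~\ref{sec:alg} returns a model $\hat P$ with Gaussian classes such that
\[
\E\,\TV(\hat P,P)\le C\,(k\log n_l)^4\Big[\sqrt{\frac d{n_l}}+\Big(\frac{d^2}{n_u}\Big)^{1/4}\Big].
\]
Its running time is polynomial in $k,d,n_l,n_u$, with an absolute exponent.
\item[(b)] If $d\ge d_0$ and $p\le e^{-4k}$, then for all $n_l,n_u$,
\[
R_{\rm SSL}\ge\frac c{k^{3/2}}\Big[\min\Big\{1,\frac d{\sqrt{n_l}},\Big(\frac{d^2}{n_u}\Big)^{1/4}\Big\}+\min\Big\{1,\sqrt{\frac d{n_l}},\Big(\frac d{n_u}\Big)^{1/(4k_0)}\Big\}\Big].
\]
\item[(c)] If the assumptions of (a) and (b) hold and $n_u\le d\,(n_l/d)^{2k_0}$, then
\[
R_{\rm SSL}=\tilde\Theta\Big(\min\Big\{1,\ \frac d{\sqrt{n_l}},\ \sqrt{\frac d{n_l}}+\Big(\frac{d^2}{n_u}\Big)^{1/4}\Big\}\Big).
\]
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.}
Part (a) is proved in Appendix~\ref{app:upper}. Suppose for now that the classes are centered and have bounded covariances. View $\Sigma_i$ as a quadratic form $\Sigma_i(u)$. The unlabeled data gives an estimate of
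\[
\E\ip Xu^4=3\sum_i\pi_i\Sigma_i(u)^2 .
\]
Given current estimates $G_i$, we reduce this polynomial modulo the ideal generated by $G_1(u),\dots,G_k(u)$. Modulo that ideal it equals $3\sum_i\pi_i(\Sigma_i-G_i)(u)^2$. This is a sum of squares, so the errors of different classes cannot cancel, however much the classes overlap.

A sum of squares does not in general determine the span of its terms. It does so approximately when each term has operator norm much smaller than its Frobenius norm. The labeled data lets us enforce this by removing a few directions. The unlabeled data then finds the span of the remaining errors. This leaves about $d$ unknown coordinates per class, in place of $d^2$, and we estimate them from labels. Each round halves the squared error until it reaches the noise level. A rejection step reduces arbitrary means and covariances to bounded ones.

Parts (b) and (c) are proved in Appendix~\ref{app:lower}, using Fano's inequality on two families. In the first, two classes differ in a covariance perturbation with order $d^2$ parameters, which affects the marginal at second order. In the second, the class means differ along one hidden direction, which affects the marginal only at order $2k_0$.

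\paragraph{Remarks on the theorem.}
Part (a) is uniform over all separations and condition numbers, and allows class probabilities as small as order $(d+\log n_l)/n_l$. Running time is counted in real arithmetic, with exact eigendecompositions. The condition $p\le e^{-4k}$ in (b) accommodates the Gauss--Hermite weights of our hard instances. Together with \eqref{eq:A}, it restricts (c) to $k=O(\log(n_l/d))$. For $k=2$ the hard instances are balanced, and all lower bounds hold for every $p\le1/2$.

\subsection{Comparing SSL with SL and UL+ across regimes}

As in \cite{TYSY}, we measure the improvement by $h_l=R_{\rm SSL}/R_{\rm SL}$ and $h_u=R_{\rm SSL}/R_{\rm UL+}$. In their model the two ratios never vanish together.

\begin{corollary}[Simultaneous rate improvement]\label{cor}
Fix $k\ge2$ and $p\le e^{-4k}$. Let $n_l=\lceil d^\alpha\rceil$ and $n_u=\lceil d^\beta\rceil$, where
\[
\max\Big\{2\alpha-2,\ 2+\frac1{k_0-1}\Big\}<\beta<1+2k_0(\alpha-1).
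\]
Then $h_l$ and $h_u$ both tend to zero polynomially fast as $d\to\infty$.
\end{corollary}

\begin{proof}
The conditions force $\alpha>1$, so \eqref{eq:A} holds for large $d$. They also imply that both exponents $(1-\alpha)/2$ and $(2-\beta)/4$ in Theorem~\ref{thm:main}(a) are smaller than both exponents $\min\{0,1-\alpha/2\}$ and $(1-\beta)/(4k_0)$ in Proposition~\ref{prop:base}.
\end{proof}

Within the range of Theorem~\ref{thm:main}(c), and ignoring logarithms and the cap at $1$, there are three regimes.

\paragraph{1. Little unlabeled data: $n_u\le n_l^2/d^2$.}
The rate is $d/\sqrt{n_l}$, and SL is optimal.

\paragraph{2. A moderate amount: $n_l^2/d^2\le n_u\le n_l^2$.}
The rate is $(d^2/n_u)^{1/4}$. It depends only on $n_u$, yet UL+ cannot attain it once $n_u\gg d^{2+1/(k_0-1)}$.

\paragraph{3. A large amount: $n_u\ge n_l^2$.}
The rate is $\sqrt{d/n_l}$, a gain of $\sqrt d$ over SL. More unlabeled data brings no further improvement until $n_u$ reaches $d(n_l/d)^{2k_0}$.

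\medskip
Table~\ref{tab} gives examples. In its last row, even oracle switching has risk at least $c(\log d)^{-3/2}$, while the risk of SSL is polynomially small.

\begin{table}[h]\centering
\begin{tabular}{cccccc}\toprule
$k$&$n_l$&$n_u$&$R_{\rm SL}$&$R_{\rm UL+}$&$R_{\rm SSL}$\\\midrule
$2$&$d^2$&$d^4$&$\Omega(1)$&$\Omega(d^{-3/8})$&$\tilde\Theta(d^{-1/2})$\\
$2$&$d^{7/2}$&$d^7$&$\Omega(d^{-3/4})$&$\Omega(d^{-3/4})$&$\tilde\Theta(d^{-5/4})$\\
$\lfloor\frac18\log d\rfloor$&$d^2$&$d^4$&$\Omega(1)$&$\Omega((\log d)^{-3/2})$&$\tilde\Theta(d^{-1/2})$\\\bottomrule
\end{tabular}
\caption{Minimax excess risks as $d\to\infty$, with $p=e^{-4k}$.}\label{tab}
\end{table}

\section{An algorithm that alternates between the two samples}\label{sec:alg}

\subsection{Notation}

Let $\Sym$ be the space of symmetric $d\times d$ matrices with the Frobenius inner product. For a subspace $U\subseteq\R^d$ with projector $\Pi_U$, put $A_U=\Pi_UA\Pi_U$ and $\Sym(U)=\{A_U:A\in\Sym\}$. For a subspace $W$ of matrices or tensors, $P_W$ is the orthogonal projection onto $W$.

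For $A,B\in\Sym$, let $A\circ B$ be the symmetrization of $A\otimes B$. This is the symmetric $4$-tensor whose polynomial is $(u^\top Au)(u^\top Bu)$. A symmetric $4$-tensor $M$ defines a self-adjoint operator on $\Sym$ by $\ip{M(A)}B=\ip M{A\circ B}$. Its norm satisfies $\|M\|_\op\le\|M\|_F$.

Discard unlabeled samples so that $n_u\le n_l^2$. With $C_1$ a large absolute constant, set
\[
L=\lceil4\log n_l\rceil,\quad n=\Big\lfloor\frac{n_l}{2L+2}\Big\rfloor,\quad n'=\Big\lfloor\frac{n_u}L\Big\rfloor,\quad b=C_1kL^2,\quad\gamma=\frac1{20k},\quad\tau=\frac b{\sqrt n}.
\]
From the first half of $\mathcal D_l$, compute the empirical frequencies, means and covariances $\hat\pi_i,\hat\mu_i,\hat\Sigma_i$. Drop the classes that do not appear. Split the second half into batches $0,\dots,L$ of size $n$. Split $\mathcal D_u$ into batches $1,\dots,L$ of size $n'$.

\subsection{The estimator}

\noindent\textbf{Algorithm 1.} Do the following for each class $j$.
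\begin{enumerate}
\item \emph{Localize.} Choose affine coordinates in which $\hat\mu_j=0$ and $\hat\Sigma_j=I$. In these coordinates, let $\Pi_i$ project onto the span of $\hat\mu_i$ and the top $\min\{L,d\}$ eigenvectors of $\hat\Sigma_i$. Put $\kappa=k(L+1)$ and $K=\kappa^{-1}\sum_i\Pi_i$. Accept each point $x$ of each batch independently with probability $e^{-x^\top Kx/2}$. Replace rejected points by $0$ and give them the label $0$.
\item \emph{Pilot estimates.} Let $\tilde m_i$ and $\tilde S_i$ be the averages of $x$ and $xx^\top$ over class $i$ in labeled batch $0$. Empty averages are zero. Set $\tilde S_i=0$ if the class has fewer than $d$ points there.
\item \emph{Refine.} Starting from $G_1=\dots=G_k=0$, run rounds $1,\dots,L$ of Algorithm 2.
\item \emph{Undo the localization.} Put $\check V=G_j-\tilde m_j\tilde m_j^\top$, $\check\Sigma_j=(\check V^{-1}-K)^{-1}$ and $\check\mu_j=\check\Sigma_j\check V^{-1}\tilde m_j$. Map $\N(\check\mu_j,\check\Sigma_j)$ back to the original coordinates.
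\end{enumerate}
The output $\hat P$ has these class distributions and the weights $\hat\pi_j$. If a step is undefined or $\check\Sigma_j$ is not positive definite, use an arbitrary Gaussian for class $j$.

\medskip
\noindent\textbf{Algorithm 2} (one round, using one fresh batch of each kind).
\begin{enumerate}
\item \emph{Remove the large error directions.} Let $U$ be the orthogonal complement of all the $\tilde m_i$ and, for every $i$, of the $\min\{\gamma^{-2},d\}$ eigenvectors of $\tilde S_i-G_i$ with the largest absolute eigenvalues.
\item \emph{Flatten the current estimates.} Take an orthonormal eigenbasis of the Gram matrix $\Gamma_U$ of $(G_1)_U,\dots,(G_k)_U$. For each basis vector $a$ with eigenvalue $\lambda>\tau^2$, form $\lambda^{-1/2}\sum_ia_i(G_i)_U$. Call these matrices $B_s$. If some $B_s$ has an eigenvector $v$ whose eigenvalue exceeds $\gamma$ in absolute value, replace $U$ by $U\cap v^\perp$ and repeat this step.
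\item \emph{Unlabeled step.} Let $\hat M$ be the average of $(\Pi_Ux)^{\otimes4}$ over the unlabeled batch. Put
\[
J=\Big\{\sum_sB_s\circ H_s:\ H_s\in\Sym(U)\Big\},\qquad\hat R=\hat M-P_J\hat M.
\]
Let $W_0$ be spanned by the eigenvectors of $\hat R$ on $\Sym(U)$ for its $k$ largest eigenvalues. If $\dim\Sym(U)\le k$, take $W_0=\Sym(U)$.
\item \emph{Labeled step.} Put $W=\Sym(U)^\perp+\operatorname{span}(B_s)+W_0$. Let $\hat S_i$ be the average of $xx^\top$ over class $i$ in the labeled batch. The new $G_i$ is $P_W\hat S_i$ with its eigenvalues clipped to $[0,b]$.
\end{enumerate}
Every step is linear algebra in dimension at most polynomial in $k$ and $d$, and step 2 repeats at most $d$ times. This gives the claimed running time.

\section{Related work}

\paragraph{Learning mixtures without labels.}
The marginal density of a $k$-GMM can be learned from about $kd^2/\varepsilon^2$ samples \cite{Ash}, but learning its components can require a number of samples exponential in $k$ \cite{MV}. Even density estimation has statistical query complexity $d^{\Omega(k)}$ \cite{DKS17}, in contrast with the running time in Theorem~\ref{thm:main}(a). For identity covariances, second moments reveal the span of the means \cite{VW}. Doss, Wu, Yang and Zhou \cite{DWYZ} show that, for fixed $k$ and bounded means, this step costs $(d/n_u)^{1/4}$, while locating the means inside the span costs $n_u^{-1/(4k-2)}$. Our unlabeled step plays the role of this projection, for covariances.

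\paragraph{Sources of the techniques.}
Ge, Huang and Kakade \cite{GHK} extract the span of the covariances from fourth moments in a smoothed model. Kane \cite{Kane} recovers a matrix from its symmetrized square. The closest work to our upper bound is that of Bakshi et al.\ \cite{Bak}. They recover a list of candidate covariances, up to low-rank terms, from the fourth Hermite tensor, and then use higher moments and search, with $d^{O(k)}$ samples. What is new here is the reduction modulo the current estimates and its alternation with labeled data, which give the optimal rate.

Step 2 of Algorithm 2 is a variant of the decomposition of tuples of quadratic forms by De, Diakonikolas and Servedio \cite{DDS}. Gaussian rejection sampling was used for localization in \cite{DKS18}. Our hidden-direction family is the Gauss--Hermite construction of \cite{DKS17} at a small scale, and the bound on its divergence follows \cite{WV}.

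\section{Discussion and future work}

For Gaussian classes with unknown covariances, switching between SL and UL+ is polynomially suboptimal. An efficient algorithm can use labels for about $d$ parameters per class and unlabeled data for the remaining order $d^2$. This reduces the label complexity by a factor of about $d$, which is the best possible in the range of Theorem~\ref{thm:main}(c). The improvement is a high-dimensional effect: in that range, for fixed $d$ and $k$, the gain over SL is bounded.

Three questions remain. We have not determined the rate for $n_u>d(n_l/d)^{2k_0}$, where the unlabeled data becomes informative about the hidden direction. We have not optimized the powers of $k$ and $\log n_l$. Finally, our upper bound does not cover classes that are too rare to satisfy \eqref{eq:A}.

\appendix

\section{Proof of the upper bound in Theorem~\ref{thm:main}}\label{app:upper}

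Put $\delta=\sqrt{d/n_l}+(d^2/n_u)^{1/4}$. Discarding unlabeled samples beyond $n_l^2$ at most doubles $\delta$. We may assume $k\le n_l$, $n\ge1$ and $n'\ge d^2$, since otherwise the claimed bound exceeds $1$. By \eqref{eq:A}, also $d\le n_l$.

We first analyze Algorithm 2 in the following \emph{bounded model}. The batches consist of independent copies of $(x,y)$, with $y$ hidden in the unlabeled ones. For $i\ge1$,
\begin{equation}\label{eq:bounded}
\Pr(y=i)=w_i,\qquad x\mid y=i\sim\N(m_i,V_i),\qquad S_i:=V_i+m_im_i^\top\preceq bI.
\end{equation}
With the remaining probability, $y=0$ and $x=0$. We set $m_i=0$ and $S_i=0$ when $i=0$ or $w_i=0$. Sums over $i$ run from $1$ to $k$. Section~\ref{app:loc} shows that localization produces this model.

\subsection{Two lemmas on quadratic forms}

The tensor $A\circ B$ is the average of six terms, one for each way of giving two of the four indices to $A$. Contracting each term with $A'\otimes B'$ yields
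\begin{equation}\label{eq:sym}
6\ip{A\circ B}{A'\circ B'}=\ip A{A'}\ip B{B'}+\ip A{B'}\ip B{A'}+4\tr(AA'BB').
\end{equation}
Also $\|A\circ B\|_F\le\|A\|_F\|B\|_F$, because symmetrization is an orthogonal projection.

\begin{lemma}\label{lem:flat}
After step 2 of Algorithm 2, the $B_s$ are at most $k$ orthonormal elements of $\Sym(U)$ with $\|B_s\|\le\gamma$. Each $(G_i)_U$ is within Frobenius distance $\tau$ of their span, and $d-\dim U\le Ck^3L$.
\end{lemma}

\begin{proof}
Orthonormality follows from the definition of $\Gamma_U$, and $\|B_s\|\le\gamma$ is the stopping rule. The squared distance from $(G_i)_U$ to the span is the sum of $\lambda a_i^2$ over the eigenpairs with $\lambda\le\tau^2$. This is at most $\tau^2$.

Suppose that $U$ is replaced by $U'=U\cap v^\perp$ because of the matrix $B_s$ formed from $(\lambda,a)$. Then $v\in U$, $\Gamma_{U'}\preceq\Gamma_U$, and
\[
a^\top\Gamma_{U'}a=\lambda\|(B_s)_{U'}\|_F^2\le(1-\gamma^2)\lambda .
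\]
Hadamard's inequality in the eigenbasis of $\Gamma_U$ gives
\[
\frac{\det(I+\Gamma_{U'}/\tau^2)}{\det(I+\Gamma_U/\tau^2)}\le\frac{\tau^2+(1-\gamma^2)\lambda}{\tau^2+\lambda}\le1-\frac{\gamma^2}2 .
\]
The determinant is always at least $1$. It is initially at most $(1+dn)^k\le e^{kL}$, because $\|G_i\|_F^2\le b^2d$. So step 2 removes at most $2kL\gamma^{-2}$ dimensions. Step 1 removes at most $k+k\gamma^{-2}$.
\end{proof}

\begin{lemma}\label{lem:ideal}
If $D\in\Sym(U)$ is orthogonal to every $B_s$, then $\|P_J(D\circ D)\|_F\le3\gamma\sqrt k\,\|D\|\,\|D\|_F$.
\end{lemma}

\begin{proof}
Let $M=\sum_sB_s\circ H_s\in J$. Put $a_{st}=\frac12(\ip{H_s}{B_t}-\ip{H_t}{B_s})$. Since $\sum_{s,t}a_{st}B_s\circ B_t=0$, replacing $H_s$ by $H_s-\sum_ta_{st}B_t$ does not change $M$. We may therefore assume that $\ip{H_s}{B_t}=\ip{H_t}{B_s}$. By \eqref{eq:sym},
\begin{align*}
6\|M\|_F^2&=\sum_s\|H_s\|_F^2+\sum_{s,t}\ip{H_s}{B_t}^2+4\sum_{s,t}\tr(B_sB_tH_sH_t)\\
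&\ge(1-4k\gamma^2)\sum_s\|H_s\|_F^2\ \ge\ \frac12\sum_s\|H_s\|_F^2 .
\end{align*}
Using \eqref{eq:sym} again, with $\ip{B_s}D=0$,
\[
6|\ip M{D\circ D}|=4\Big|\sum_s\tr(DB_sDH_s)\Big|\le4\gamma\|D\|\|D\|_F\sum_s\|H_s\|_F\le4\gamma\sqrt{12k}\,\|D\|\|D\|_F\|M\|_F .
\]
Take the supremum over unit $M\in J$.
\end{proof}

\subsection{Sampling errors}

Define the pilot error by $\eta^2=\sum_iw_i\big(\|\tilde S_i-S_i\|^2+b\,|\tilde m_i-m_i|^2\big)$.

\begin{lemma}\label{lem:lab}
In the bounded model, $\E\eta^2\le Ckb^2d/n$. For a fixed subspace $W\subseteq\Sym$,
\[
\sum_iw_i\,\E\|P_W(\hat S_i-S_i)\|_F^2\le Ckb^2(\dim W+d)/n .
\]
\end{lemma}

\begin{proof}
Let $n_i$ be the number of points of class $i$ in the relevant batch. It is binomial, so $\E[w_i/(n_i+1)]\le1/n$. Condition on $n_i$.

The mean satisfies $\E|\tilde m_i-m_i|^2\le2bd/(n_i+1)$. Within class $i$, the vector $x/\sqrt b$ has bounded sub-Gaussian norm. If $n_i\ge d$, the standard net bound for empirical second moments \cite[Sections 4.6--4.7]{Ver} therefore gives $\E\|\tilde S_i-S_i\|^2\le Cb^2d/n_i$. If $n_i<d$, then $\|\tilde S_i-S_i\|^2\le b^2\le b^2d/(n_i+1)$. This proves the first claim.

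For $A\in\Sym$, the variance of $x^\top Ax$ in class $i$ is
\[
2\tr(AV_iAV_i)+4m_i^\top AV_iAm_i\le6b^2\|A\|_F^2 .
\]
Hence $\E\|P_W(\hat S_i-S_i)\|_F^2\le6b^2\dim W/n_i$ if $n_i\ge1$. If $n_i=0$, it is at most $\|S_i\|_F^2\le b^2d$. This proves the second claim.
\end{proof}

\begin{lemma}\label{lem:unl}
In the bounded model, fix $U$ and $J$, and put $A_i=\sqrt{w_i}\,(S_i)_U$. Then
\[
\hat M=\sum_iA_i\circ(3A_i+\Xi_i)-2\sum_iw_i(\Pi_Um_i)^{\otimes4}+N,
\]
where the random matrices $\Xi_i\in\Sym(U)$ and the random tensor $N$ satisfy
\[
\E\sum_i\|\Xi_i\|_F^2\le\frac{Ckb^2d^2}{n'},\qquad
\E\|N\|_\op\le\frac{CL^3b^2d}{\sqrt{n'}},\qquad
\E\|P_JN\|_F\le\frac{C\sqrt k\,b^2d}{\sqrt{n'}} .
\]
\end{lemma}

\begin{proof}
Projection onto $U$ preserves \eqref{eq:bounded}, so we replace $x$ by $\Pi_Ux$ and drop $U$ from the notation. Write $\hat\E$ for the batch average. Define
\[
\Psi=x^{\otimes4}-S_y\circ(6xx^\top-3S_y),\qquad N=(\hat\E-\E)\Psi,\qquad
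\Xi_i=\frac{(\hat\E-\E)\big[1_{y=i}(6xx^\top-3S_i)\big]}{\sqrt{w_i}},
\]
with $\Xi_i=0$ if $w_i=0$. Then $\hat M=\sum_iA_i\circ(3A_i+\Xi_i)+\E\Psi+N$. Moreover,
\[
n'\,\E\|\Xi_i\|_F^2\le\E\big[\|6xx^\top-3S_i\|_F^2\mid y=i\big]\le Cb^2d^2 .
\]

Condition on $y=i$. For $u\in\R^d$, put $z=\ip{x-m_i}u$, $m=\ip{m_i}u$ and $\nu=u^\top V_iu$. Expanding the polynomial of $\Psi$ gives
\begin{align*}
&(m+z)^4-6(\nu+m^2)(m+z)^2+3(\nu+m^2)^2\\
&\qquad=(z^4-6\nu z^2+3\nu^2)+4m(z^3-3\nu z)-8m^3z-2m^4 .
\end{align*}
Thus $\E\Psi=-2\sum_iw_im_i^{\otimes4}$, which proves the decomposition.

The three polynomials in $z$ on the right belong to the Hermite tensors $\mathcal H_4,\mathcal H_3,\mathcal H_1$ of $\N(0,V_i)$. For a symmetric $r$-tensor $T$, Hermite orthogonality gives
\[
\E\ip{\mathcal H_r}T^2=r!\,\|(V_i^{1/2})^{\otimes r}T\|_F^2\le r!\,b^r\|T\|_F^2 .
\]
Since $|m_i|^2\le b$, every symmetric $4$-tensor $T$ satisfies
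\begin{equation}\label{eq:var}
\E\ip\Psi T^2\le Cb^4\|T\|_F^2 .
\end{equation}
Summing over an orthonormal basis of $J$, which has dimension at most $kd^2$, gives $\E\|P_JN\|_F^2\le Ckb^4d^2/n'$.

For the operator norm we use \cite[Theorem I]{Tr}. It implies that independent centered symmetric matrices $Z_t$ of size at most $d^2$ satisfy
\[
\E\Big\|\sum_tZ_t\Big\|\le C\sqrt{\log(2d)}\,\Big\|\sum_t\E Z_t^2\Big\|^{1/2}+C\log(2d)\Big(\E\max_t\|Z_t\|^2\Big)^{1/2}.
\]
Let $Z_t$ be the operator of $\Psi-\E\Psi$ for the $t$-th sample. For a unit $A\in\Sym$, sum \eqref{eq:var} with $T=A\circ A'$ over an orthonormal basis of matrices $A'$. This gives $\E\|Z_t(A)\|_F^2\le Cb^4d^2$, so $\|\E Z_t^2\|\le Cb^4d^2$. Next, $\|\Psi\|_F\le C(|x|^4+b^2d)$, and Gaussian tail bounds give $\E\max_t|x_t|^8\le Cb^4(d+L)^4$. Hence
\[
\E\|N\|_\op\le Cb^2\Big(\frac{\sqrt L\,d}{\sqrt{n'}}+\frac{L(d+L)^2}{n'}\Big)\le\frac{CL^3b^2d}{\sqrt{n'}},
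\]
where the last step uses $n'\ge d^2$.
\end{proof}

\subsection{One round halves the squared error}

Put $\rho_i=\sqrt{w_i}\,\|G_i-S_i\|_F$ and $\rho^2=\sum_i\rho_i^2$. Let $\rho_+$ be the value of $\rho$ after one round.

\begin{lemma}\label{lem:round}
In the bounded model,
\[
\E\rho_+^2\le\frac12\E\rho^2+Ck^4L^3b^2\Big(\frac dn+\frac d{\sqrt{n'}}\Big).
\]
\end{lemma}

\begin{proof}
Let $Q(A)=A_U-\sum_s\ip A{B_s}B_s$. This is an orthogonal projection on $\Sym$. Put
\[
D_i=\sqrt{w_i}\,Q(S_i),\qquad\sigma_F^2=\sum_i\|D_i\|_F^2,\qquad\sigma_\op^2=\sum_i\|D_i\|^2 .
\]

\emph{The $D_i$ have small operator norm.}
Let $g=\gamma^{-2}$, and let $s_{g+1}(\cdot)$ be the $(g+1)$-st singular value, taken to be zero if $g\ge d$. By step 1 and Weyl's inequality,
\begin{align*}
\|(S_i-G_i)_U\|&\le s_{g+1}(\tilde S_i-G_i)+\|\tilde S_i-S_i\|\\
&\le s_{g+1}(S_i-G_i)+2\|\tilde S_i-S_i\|\le\gamma\|S_i-G_i\|_F+2\|\tilde S_i-S_i\| .
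\end{align*}
Lemma~\ref{lem:flat} gives $\|Q(G_i)\|_F\le\tau$ and $\|\sum_s\ip A{B_s}B_s\|\le\gamma\sqrt k\|A\|_F$ for every $A$. Writing $Q(S_i)=Q(S_i-G_i)+Q(G_i)$, we obtain
\[
\|D_i\|_F\le\rho_i+\sqrt{w_i}\,\tau,\qquad
\|D_i\|\le2\gamma\sqrt k\,\rho_i+2\sqrt{w_i}\,\|\tilde S_i-S_i\|+\sqrt{w_i}\,\tau .
\]
Therefore
\begin{equation}\label{eq:sig}
\sigma_F^2\le2\rho^2+2\tau^2,\qquad\sigma_\op^2\le12k\gamma^2\rho^2+12\eta^2+3\tau^2 .
\end{equation}

\emph{The residual is close to an operator of rank $k$.}
We use the notation of Lemma~\ref{lem:unl} and put $\xi^2=\sum_i\|\Xi_i\|_F^2$. Since $A_i-D_i\in\operatorname{span}(B_s)$,
\[
A_i\circ(3A_i+\Xi_i)-D_i\circ(3D_i+\Xi_i)=(A_i-D_i)\circ(3A_i+3D_i+\Xi_i)\in J .
\]
It follows that
\[
\hat R=(\mathrm{Id}-P_J)\Big(3\sum_iD_i\circ D_i+F+N\Big),\qquad F=\sum_iD_i\circ\Xi_i-2\sum_iw_i(\Pi_Um_i)^{\otimes4}.
\]
Because $\tilde m_i\perp U$, we have $|\Pi_Um_i|^4\le b\,|m_i-\tilde m_i|^2$. So $\|F\|_F\le\sigma_F\xi+2\eta^2$.

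By \eqref{eq:sym}, the operator of $3D_i\circ D_i$ is $A\mapsto\ip{D_i}AD_i+2D_iAD_i$. Let $\mathcal T(A)=\sum_i\ip{D_i}AD_i$. This operator is positive semidefinite and has rank at most $k$. By Lemma~\ref{lem:ideal} and the Cauchy--Schwarz inequality,
\[
\Delta:=\|\hat R-\mathcal T\|_\op\le2\sigma_\op^2+9\gamma\sqrt k\,\sigma_\op\sigma_F+\sigma_F\xi+2\eta^2+\|N\|_\op+\|P_JN\|_F .
\]
We have $9\gamma\sqrt k\,\sigma_\op\sigma_F\le\frac92(\sigma_\op^2+k\gamma^2\sigma_F^2)$ and $\sigma_F\xi\le k\gamma^2\sigma_F^2+100k\xi^2$. With \eqref{eq:sig}, this gives
\begin{equation}\label{eq:Delta}
\Delta\le89k\gamma^2\rho^2+C(\eta^2+\tau^2+k\xi^2)+\|N\|_\op+\|P_JN\|_F .
\end{equation}

\emph{The space $W$ nearly contains each $S_i$.}
By Weyl's inequality, all eigenvalues of $\hat R$ after the $k$-th are at most $\Delta$. Thus $\ip A{\mathcal T(A)}\le2\Delta$ for every unit $A\in\Sym(U)\cap W_0^\perp$. The compression of $\mathcal T$ to this space has rank at most $k$, and its trace is $\sum_i\dist(D_i,W_0)^2$. Since $\sqrt{w_i}S_i-D_i\in\Sym(U)^\perp+\operatorname{span}(B_s)$, we conclude that
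\[
\sum_iw_i\dist(S_i,W)^2\le\sum_i\dist(D_i,W_0)^2\le2k\Delta .
\]

\emph{The labeled step.}
Clipping is the Frobenius projection onto the convex set $\{0\preceq A\preceq bI\}$, which contains $S_i$. Hence
\[
\rho_+^2\le2k\Delta+\sum_iw_i\|P_W(\hat S_i-S_i)\|_F^2 .
\]
Insert \eqref{eq:Delta} and note that $178k^2\gamma^2<1/2$. The spaces $U$ and $J$ are independent of the current unlabeled batch, and $W$ is independent of the current labeled batch. Lemma~\ref{lem:flat} gives $\dim W\le d(d-\dim U)+2k\le Ck^3Ld$. Taking expectations with Lemmas~\ref{lem:lab} and~\ref{lem:unl},
\[
\E\rho_+^2\le\frac12\E\rho^2+Cb^2\Big(\frac{k^4Ld}n+\frac{k^3d^2}{n'}+\frac{k^{3/2}L^3d}{\sqrt{n'}}\Big).
\]
The claim follows because $n'\ge d^2$.
\end{proof}

Initially $\rho^2\le b^2d$, and $2^{-L}\le1/n_l$. Substituting the values of $b$, $n$ and $n'$, we find that after $L$ rounds
\begin{equation}\label{eq:final}
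\E(\rho^2+\eta^2)\le Ck^6L^8\delta^2 .
\end{equation}

\subsection{Reduction to the bounded model}\label{app:loc}

By \eqref{eq:A}, a Chernoff bound for the class counts, and Gaussian mean and covariance concentration \cite[Section 4.7]{Ver}, the following holds for all classes with $\pi_i>0$, except with probability $C/n_l$:
\begin{equation}\label{eq:good}
\tfrac12\Sigma_i\preceq\hat\Sigma_i\preceq2\Sigma_i,\qquad(\hat\mu_i-\mu_i)(\hat\mu_i-\mu_i)^\top\preceq\Sigma_i .
\end{equation}
These relations are affine invariant. Condition on a first half of $\mathcal D_l$ for which they hold. Fix $j$ and use the coordinates of step 1 of Algorithm 1. Then $\frac12I\preceq\Sigma_j\preceq2I$, $|\mu_j|^2\le2$ and $\tr K\le1$.

Let $a_i$ be the acceptance probability of class $i$. Given acceptance, that class has law $\N(m_i,V_i)$, where
\begin{equation}\label{eq:tilt}
V_i^{-1}=\Sigma_i^{-1}+K,\qquad V_i^{-1}m_i=\Sigma_i^{-1}\mu_i .
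\end{equation}

\begin{lemma}\label{lem:loc}
We have $a_j\ge e^{-2}$. Every class with $a_i\ge e^{-L}$ satisfies $V_i+m_im_i^\top\preceq bI$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $a_j\ge\exp\big(-\frac12\ip K{\Sigma_j+\mu_j\mu_j^\top}\big)\ge e^{-2}$.

Suppose that $a_i\ge e^{-L}$. Write $\E_i$ and $\E_i'$ for expectations in class $i$ before and after conditioning on acceptance. Since $\E_i'e^{x^\top Kx/2}=1/a_i$, Jensen's inequality gives
\begin{equation}\label{eq:top}
\E_i'|\Pi_ix|^2\le\kappa\,\E_i'\,x^\top Kx\le2\kappa L .
\end{equation}
This finishes the proof if $d\le L$. Otherwise, let $\lambda$ be the $L$-th largest eigenvalue of $\hat\Sigma_i$. On the span of the top $L$ eigenvectors of $\hat\Sigma_i$, the compression of $\Sigma_i$ has eigenvalues at least $\lambda/2$. Moreover, $\kappa K$ dominates the projector onto this span. A Gaussian integral, in which a nonzero mean only lowers the value, gives
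\[
e^{-L}\le a_i\le\big(1+\lambda/(2\kappa)\big)^{-L/2}.
\]
Thus $\lambda\le13\kappa$.

Let $|u|\le1$ and $\Pi_iu=0$. By \eqref{eq:good}, $u^\top\Sigma_iu\le2\lambda$ and $\ip u{\mu_i}^2=\ip u{\mu_i-\hat\mu_i}^2\le2\lambda$. So $\E_i\exp(\ip ux^2/(C\kappa))\le2$. The density of the accepted law with respect to the original one is at most $e^L$. Jensen's inequality therefore gives $\E_i'\ip ux^2\le C\kappa(L+1)$.

Now split an arbitrary unit vector $u$ into $\Pi_iu$ and $u-\Pi_iu$, and use \eqref{eq:top} for the first part. This gives $\E_i'\ip ux^2\le C\kappa L$, which is at most $b$ when $C_1$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Consider a modified experiment in which points from classes with $a_i<e^{-L}$ are always rejected. It agrees with the real experiment except with probability $(n_l+n_u)e^{-L}\le2/n_l^2$. By Lemma~\ref{lem:loc}, it follows the bounded model, with $w_j=\pi_ja_j\ge e^{-2}\pi_j$. Put $e_j=\|G_j-S_j\|_F+|\tilde m_j-m_j|$. In the modified experiment, \eqref{eq:final} gives
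\[
\pi_j\,\E e_j\le C\sqrt{\pi_j}\,k^3L^4\delta .
\]

By \eqref{eq:tilt}, $\frac13I\preceq V_j\preceq2I$ and $|m_j|\le6$. Suppose that $e_j$ is below a small absolute constant. Then $\|\check V-V_j\|_F\le Ce_j$. The matrices inverted in step 4 are then positive definite, with eigenvalues bounded above and below by absolute constants. Applying the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ twice, together with \eqref{eq:tilt}, gives
\[
\|\check\Sigma_j-\Sigma_j\|_F+|\check\mu_j-\mu_j|\le Ce_j .
\]
Pinsker's inequality and the formula for the Gaussian KL divergence imply
\begin{equation}\label{eq:tv}
\TV\big(\N(\mu',\Sigma'),\N(\mu,\Sigma)\big)\le C\big(|\mu'-\mu|+\|\Sigma'-\Sigma\|_F\big)\qquad\text{if }\Sigma\succeq\tfrac12I .
\end{equation}
So the total variation error $\TV_j$ for class $j$ is at most $Ce_j$. This also holds when $e_j$ is not small, because $\TV_j\le1$.

Finally, $\TV(\hat P,P)\le\sum_j|\hat\pi_j-\pi_j|+\sum_j\pi_j\TV_j$. Adding the exceptional probabilities and using $\sum_j\sqrt{\pi_j}\le\sqrt k$, we get
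\[
\E\,\TV(\hat P,P)\le C\sqrt{k/n_l}+C/n_l+Ck^{7/2}L^4\delta\le C(k\log n_l)^4\delta .\qedhere
\]
\end{proof}

\section{Proofs of the lower bounds and of the minimax rate}\label{app:lower}

\subsection{Two families}

Write $x=(x_0,x')\in\R\times\R^{d-1}$, and let $0<\varepsilon\le1/2$. We construct two families of class distributions for $x'$. Each has $q$ classes with weights $\omega_i$, a parameter $\theta$ in a finite set $\Theta$, and a statistic $s_\theta(x')$. Each class is given a sign. Let $\ell_{\theta,i}$ be the density of class $i$ with respect to $\Phi=\N(0,I_{d-1})$. We verify the following properties, for an exponent $e$ that depends on the family.
\begin{enumerate}
\item[(P1)] $\sum_i\omega_i\mathrm{KL}(\ell_{\theta,i}\Phi\,\|\,\Phi)\le C\varepsilon^2$ and $\mathrm{KL}(\sum_i\omega_i\ell_{\theta,i}\Phi\,\|\,\Phi)\le C\varepsilon^{e}$.
\item[(P2)] Where $|s_\theta|\in[1,2]$, we have $\ell^*:=\max_i\omega_i\ell_{\theta,i}\ge c/q$. There, every class whose sign is opposite to that of $s_\theta$ has $\omega_i\ell_{\theta,i}\le\exp(-\varepsilon/\sqrt q)\,\ell^*$.
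\item[(P3)] For $\theta\ne\theta'$, we have $\Phi\big(s_\theta\in[1,2],\ s_{\theta'}\in[-2,-1]\big)\ge c$.
\end{enumerate}

\paragraph{The covariance family: $q=2$, $e=4$, $\log|\Theta|\ge cd^2$.}
Let $r=\lfloor(d-1)/2\rfloor$. Take a set $\Theta$ of $r\times r$ matrices with entries $\pm1/(\sqrt2r)$ such that $\|\theta\|\le C/\sqrt r$ and $|\ip\theta{\theta'}|\le1/8$ for $\theta\ne\theta'$. To obtain such a set, draw $\exp(cr^2)$ sign matrices at random. Hoeffding's inequality and a union bound control all inner products. An $r\times r$ random sign matrix has expected norm $O(\sqrt r)$, so by Markov's inequality we can keep at least half of the draws.

Let $u,u'\in\R^r$ be disjoint blocks of $x'$. Put $s_\theta=2u^\top\theta u'$. The two classes have signs $\pm$, weights $1/2$, and densities
\[
\ell_{\theta,\pm}=\exp\big(\pm\varepsilon s_\theta/2-\psi(\varepsilon)\big),\qquad
\psi(t)=\log\E_\Phi\exp(ts_\theta/2)=-\tfrac12\log\det(I-t^2\theta^\top\theta).
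\]
Both are centered Gaussians. Since $\|\theta\|_F^2=1/2$, we have $\psi(t)=t^2/4+O(t^4)$ for $|t|\le1$.

The KL divergence of each class is at most $\log\E_\Phi\ell_{\theta,\pm}^2=\psi(2\varepsilon)-2\psi(\varepsilon)\le C\varepsilon^2$. The $\chi^2$ divergence of the mixture is
\[
\tfrac12\exp(-2\psi(\varepsilon))\big(1+\exp\psi(2\varepsilon)\big)-1=O(\varepsilon^4).
\]
This proves (P1), and (P2) is immediate.

Given $u'$, the pair $(s_\theta,s_{\theta'})$ is centered Gaussian. The expectation of its covariance matrix has diagonal entries $2$ and off-diagonal entries at most $1/2$ in absolute value. Each entry has variance $O(1/r)$, because $\|\theta^\top\theta'\|_F^2\le C/r$, also when $\theta=\theta'$. For $d\ge d_0$, both eigenvalues therefore lie in $[1,3]$ with probability at least $1/2$. This proves (P3).

\paragraph{The hidden-direction family: $q$ even, $e=4q$, $\log|\Theta|\ge cd$.}
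Let $\Theta$ be a set of unit vectors with pairwise inner products at most $1/4$ in absolute value. Put $s_\theta=\ip\theta{x'}$. Let $z_1,\dots,z_q$ be the zeros of the Hermite polynomial $\mathrm{He}_q$, and let $\omega_i$ be the Gauss--Hermite weights. Class $i$ has the sign of $z_i$ and the law
\[
\N(\varepsilon z_i\theta,\ I-\varepsilon^2\theta\theta^\top).
\]
Let $\zeta$ take the value $z_i$ with probability $\omega_i$. We use these classical facts \cite{Sz,AS}.
\begin{itemize}
\item The law of $\zeta$ is symmetric and has the same first $2q-1$ moments as $\N(0,1)$.
\item By the remainder formula for Gauss quadrature, each even moment of $\zeta$ is at most that of $\N(0,1)$. Hence $\E\exp(\zeta^2/4)\le\sqrt2$.
\item We have $z_i^2\le4q$ and $\omega_i^{-1}=\sum_{r<q}\mathrm{He}_r(z_i)^2/r!$.
\item Cram\'er's inequality states that $|\mathrm{He}_r(z)|\le1.1\sqrt{r!}\exp(z^2/4)$.
\end{itemize}
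The last two facts give $\omega_i\ge\exp(-3q)$.

The average KL divergence of the classes is $-\frac12\log(1-\varepsilon^2)\le\varepsilon^2$. By Mehler's formula, $\ell_{\theta,i}=\sum_{r\ge0}\varepsilon^r\mathrm{He}_r(z_i)\mathrm{He}_r(s_\theta)/r!$. So the $\chi^2$ divergence of the mixture is
\[
\sum_{r\ge2q}\varepsilon^{2r}\frac{(\E\,\mathrm{He}_r(\zeta))^2}{r!}\le\frac{2.42\,\varepsilon^{4q}}{1-\varepsilon^2}\le4\varepsilon^{4q}.
\]
This proves (P1).

The nodes with $|z_i|\le2$ have total weight at least $3/4$, and for them $\ell_{\theta,i}\ge c$ when $|s_\theta|\le2$. Hence $\ell^*\ge c/q$. The identity $\mathrm{He}_q''(0)=-q\,\mathrm{He}_q(0)$ gives $\sum_{z_i>0}z_i^{-2}=q/2$, so $|z_i|\ge\sqrt{2/q}$ for all $i$. The classes with nodes $-z$ and $z$ have equal weights, and the ratio of their densities is $\exp(-2\varepsilon zs_\theta/(1-\varepsilon^2))$. This proves (P2). Property (P3) holds because $s_\theta$ and $s_{\theta'}$ are jointly Gaussian with unit variances and correlation at most $1/4$ in absolute value.

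\subsection{From classification to testing}

To use one family, we let $x_0\sim\N(0,1)$ be independent of everything else. To use both, we give them disjoint labels, total probability $1/2$ each, and their own values of $\varepsilon$ and $\theta$. We then let $x_0\sim\N(0,1)$ in the first family and $x_0\sim\N(T,1)$ in the second, with $T$ large. If at most $k$ labels are used, all these distributions lie in $\mathcal P_p$, since $\frac12\exp(-3k)\ge\exp(-4k)$.

\begin{lemma}\label{lem:fano}
Draw the parameters independently and uniformly, and fix one of the families in use. Suppose that a procedure sees $n_l\ge0$ labeled and $n_u\ge0$ unlabeled samples and outputs at most $\exp(c_0d)$ classifiers. If
\[
n_l\varepsilon^2+n_u\varepsilon^{e}\le c\log|\Theta|,
\]
then with probability at least $3/4$ all of them have excess risk at least $c\,\varepsilon q^{-3/2}$.
\end{lemma}

\begin{proof}
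We first show that if $P$ and $P'$ have different parameters $\theta\ne\theta'$ in the fixed family, then every classifier $f$ satisfies
\begin{equation}\label{eq:sep}
\mathcal E(f,P)+\mathcal E(f,P')\ge c'\varepsilon q^{-3/2}
\end{equation}
for an absolute constant $c'>0$. If $p_i$ is the joint density of $X$ and $\{Y=i\}$, then $\mathcal E(f,P)=\int(\max_ip_i(x)-p_{f(x)}(x))\,dx$.

Suppose that one family is used, and let $x'$ lie in the event in (P3). The label $f(x)$ either has the wrong sign for one of $\theta,\theta'$, or lies outside the family. By (P2), the sum of the two integrands is at least $(1-\exp(-\varepsilon/\sqrt q))\,c/q$ times the product of the density of $x_0$ and the density of $\Phi$. Integrating gives \eqref{eq:sep}. This argument does not use the form of the law of $x_0$.

If both families are used, condition $x_0$ to be below $T/2$ in the first and above $T/2$ in the second. The families then have disjoint supports, so the same argument applies with half the constant, whatever the other parameter is. The conditioning changes each distribution by an amount in total variation that tends to zero as $T\to\infty$. It changes excess risks by at most twice that amount. So \eqref{eq:sep} holds for large $T$.

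By \eqref{eq:sep}, each classifier has excess risk below $\frac12c'\varepsilon q^{-3/2}$ for at most one value of $\theta$. The output therefore determines a set $\mathcal L\subseteq\Theta$ that contains the true $\theta$ whenever some classifier is that accurate. For small $c_0$, we have $|\mathcal L|\le\exp(c_0d)\le|\Theta|^{1/2}$. Fano's inequality for lists gives
\[
\Pr(\theta\in\mathcal L)\le\frac{I(\theta;\text{data})+\log2}{\frac12\log|\Theta|}.
\]
Conditioning on the independent parameter of the other family can only increase the mutual information. Compare with the distribution in which $x'\sim\Phi$ in every class of the fixed family. Convexity of the KL divergence and (P1) give $I(\theta;\text{data})\le C(n_l\varepsilon^2+n_u\varepsilon^e)$. The probability is thus at most $1/4$ when $c$ is small and $d\ge d_0$.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
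Apply Lemma~\ref{lem:fano} to the covariance family with
\[
\varepsilon=c\min\big\{1,\ d/\sqrt{n_l},\ (d^2/n_u)^{1/4}\big\},
\]
and separately to the hidden-direction family with $q=k_0$ and
\[
\varepsilon=c\min\big\{1,\ \sqrt{d/n_l},\ (d/n_u)^{1/(4k_0)}\big\}.
\]
The minimax risk is at least the average of the two resulting bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
The lower bound on $R_{\rm SL}$ is the first application above with $n_u=0$. The lower bound on $R_{\rm UL+}$ follows from both applications with $n_l=0$.

For $R_{\rm sw}$, use both families together. Give the covariance family $\varepsilon=c\min\{1,d/\sqrt{n_l}\}$. Give the hidden-direction family $q=k_0-2$ and $\varepsilon=c\min\{1,(d/n_u)^{1/(4q)}\}$. Apply Lemma~\ref{lem:fano} to the SL classifier and the first family, and to the UL+ list and the second. Both conclusions hold together with probability at least $1/2$, which proves the bound.

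For the upper bound on $R_{\rm SL}$, use the empirical frequencies, means and covariances. By affine invariance and \eqref{eq:tv}, a class with $n_i$ samples has expected total variation error at most $Cd/\sqrt{n_i+1}$. Since $\E[\pi_i/(n_i+1)]\le1/n_l$, the weighted sum of these errors is at most $Cd\sum_i\sqrt{\pi_i/n_l}\le C\sqrt k\,d/\sqrt{n_l}$. The frequencies contribute at most $\sqrt{k/n_l}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The assumptions imply $\exp(4k)\le n_l$, so powers of $k$ are absorbed in $\tilde\Theta$. The upper bound follows from part (a) and the upper bound on $R_{\rm SL}$. The condition on $n_u$ says that $(d/n_u)^{1/(4k_0)}\ge\sqrt{d/n_l}$, and \eqref{eq:A} gives $\sqrt{d/n_l}\le1$. The second minimum in part (b) therefore equals $\sqrt{d/n_l}$. The sum of the two minima is then at least
\[
\min\big\{1,\ d/\sqrt{n_l},\ \sqrt{d/n_l}+(d^2/n_u)^{1/4}\big\}.\qedhere
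\]
\end{proof}

\end{document}
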